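\documentclass[10pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ec}{\mathcal{E}}

\begin{document}

\title[A short proof for impulse control with delay]
{Discrete time impulse control with delay:\\ a short proof of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Djehiche and Hamad\`ene on discounted
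impulse control of an adapted process in discrete time, with a fixed execution
delay, finitely many impulse sizes and bounded payoffs of either sign. The
theorem, read with a few misprints corrected, states that an optimal strategy
exists and that the value is the limit of a scheme of iterated Snell envelopes.
We obtain the strategy from one contraction and one telescoping sum, and we show
that the scheme converges geometrically. The same argument applies to exponential
utility and yields $\varepsilon$-optimal strategies with a bounded number of
impulses.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In an impulse control problem, one chooses when to shift the state of a random
system and by how much. In inventory management or trading, the shift often takes
effect only some time after it is ordered, and the system keeps moving in the
meantime.

The analytic theory goes back to Bensoussan and Lions \cite{BL}. For Markovian
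systems, Bensoussan \cite{Ben} treats discrete time, and Bruder and Pham \cite{BP}
treat execution delay on a finite horizon. Djehiche, Hamad\`ene and Hdhiri
\cite{DHH} removed the Markov assumption by iterating optimal stopping problems.
Their method was carried over to continuous-time models with delay in
\cite{DHHZ,HH}.

Djehiche and Hamad\`ene \cite{DH} apply this method in discrete time, on an
infinite horizon. They assume a fixed delay, finitely many impulse sizes, a
positive discount rate and bounded payoffs. Their main result
\cite[Theorem 3.10]{DH} says that an optimal strategy exists and that its payoff is
the limit of iterated Snell envelopes $Y^n$. The envelopes are indexed by a
stopping time and a random shift. They are shown in turn to be well defined,
monotone in $n$, consistent in the stopping time, equal to the values of the
problems with $n$ impulses, and convergent. Optimality is then checked one
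stopping problem at a time. A parallel construction deals with exponential utility
\cite[Theorem 4.3]{DH}.

In this paper, we prove both theorems under the same assumptions and without that
chain of results. (The printed formulas need some corrections, listed in Remarks
\ref{rem-rn} and \ref{rem-rs}.) Instead of asking when the next impulse should be
ordered, we ask whether one should be ordered now. Either answer moves the clock
forward by at least one unit, so the resulting equation is a contraction, whatever
the signs of the payoffs. A telescoping sum over the dates at which no order is
pending then shows that choosing the better answer is optimal. This argument
conditions at deterministic dates only, and it involves no essential supremum and
no optimal stopping theory. The envelopes $Y^n$ appear only because the theorem
mentions them, and Doob's optional sampling theorem identifies their limit.

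The tools are classical. Contractions in dynamic programming are due to Shapley
\cite{Sha}, Blackwell \cite{Bla} and Denardo \cite{Den}, and actions of unequal
duration are familiar from Markov renewal programming \cite{Jew}. The telescoping
step is the martingale optimality principle, which goes back to Dubins and Savage
(see \cite{Sud}). The use of optional sampling is Snell's \cite{Sne}, and the
exponential certainty equivalent was used in dynamic programming by Howard and
Matheson \cite{HM}. Deterministic shifts serve as indices in \cite{HH}.

The closest work in method is that of Martyr, Moriarty and Perninge \cite{MMP}.
They solve non-Markovian, risk-aware switching between finitely many modes by a
one-step equation, reaching the infinite horizon through finite-horizon problems.
Their model has no execution delay, whereas ours has one and in general has
infinitely many attainable shifts. One-step recursions with a waiting period also
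occur in multiple stopping \cite{BSZ}. Our contribution is to combine these ideas
into a direct proof of the theorems of \cite{DH}.

Section \ref{model} sets up the model. Section \ref{neutral} proves the main
theorem and derives bounded $\varepsilon$-optimal strategies. Section
\ref{sensitive} treats exponential utility.

\section{The model}\label{model}

We work on a probability space $(\Omega,\Fc,\mathbb{P})$ with a filtration
$(\Fc_k)_{k\in\N}$, $\N=\{0,1,\dots\}$, and write $\E_k=\E[\,\cdot\,|\Fc_k]$.
Stopping times may be infinite, $\inf\emptyset=\infty$, and relations between random
variables hold almost surely. The data are an adapted $\R^d$-valued process $X$, an
integer delay $\Delta\ge1$, a nonempty finite set $\U\subset\R^d$, a bounded Borel
function $g:\R^d\to\R$, a function $\Psi:\U\to\R$ and a discount rate $\theta>0$. We
put $q=e^{-\theta}$ and $q^\infty=0$.

A strategy $\delta=(\tau_p,\zeta_p)_{p\ge0}$ is admissible, written $\delta\in\Ac$, if
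for every $p$
\begin{itemize}
\item[(a)] $\tau_p$ is a stopping time and $\tau_{p+1}\ge\tau_p+\Delta$;
\item[(b)] $\zeta_p$ is $\Fc_{\tau_p}$-measurable with values in $\U$.
\end{itemize}
The impulse $\zeta_p$ is ordered at $\tau_p$ and executed $\Delta$ units later. The
execution times and accumulated shifts are
\begin{equation}\label{sigma}
\sigma_0=0,\quad \eta_0=0,\qquad
\sigma_{p+1}=\tau_p+\Delta,\quad \eta_{p+1}=\eta_p+\zeta_p .
\end{equation}
Thus $\sigma_p$ is a stopping time, $\eta_p$ is $\Fc_{\sigma_p}$-measurable, and
$\tau_p\ge\sigma_p\ge p\Delta$. The controlled process is $X^\delta_k=X_k+\eta_p$ for
$\sigma_p\le k<\sigma_{p+1}$. The total payoff is the bounded random variable
\begin{equation}\label{payoff}
C(\delta)=\sum_{k\ge0}q^kg(X^\delta_k)-\sum_{p\ge0}q^{\tau_p+\Delta}\Psi(\zeta_p).
\end{equation}

\section{The risk-neutral impulse control problem}\label{neutral}

The aim is to maximize $J(\delta)=\E[C(\delta)]$ over $\Ac$.

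\subsection{The one-step equation}
Let $\D$ be the countable set of finite sums of elements of $\U$, including the empty
sum $0$. Let $\Bc$ be the Banach space of families $Z=(Z_k(x))_{k\in\N,\,x\in\D}$ with
$Z_k(x)\in L^\infty(\Fc_k)$ and
\[
\|Z\|:=\sup_{k,x}\,q^{-k}\|Z_k(x)\|_{L^\infty}<\infty .
\]
When no order is pending, the controller either waits for one period, an action we
denote by $\circ$, or orders some $\beta\in\U$. Put $r_k(x)=q^kg(X_k+x)$. If the date is
$k$, the shift is $x$ and the future is valued by $Z\in\Bc$, these actions yield
\begin{align*}
H^\circ_k(Z,x)&=r_k(x)+Z_{k+1}(x),\\
H^\beta_k(Z,x)&=\sum_{k\le\ell<k+\Delta}r_\ell(x)-q^{k+\Delta}\Psi(\beta)
+Z_{k+\Delta}(x+\beta).
\end{align*}
The best order is worth
\begin{equation}\label{obstacle}
\Oc_k(Z,x)=\max_{\beta\in\U}\E_k[H^\beta_k(Z,x)].
\end{equation}

\begin{proposition}\label{fixed}
There is a unique $Y\in\Bc$ such that
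\begin{equation}\label{bellman}
Y_k(x)=\max_{a\in\U\cup\{\circ\}}\E_k[H^a_k(Y,x)],\qquad k\in\N,\ x\in\D.
\end{equation}
\end{proposition}

\begin{proof}
For every action $a$ and all $Z,Z'\in\Bc$,
\[
|H^a_k(0,x)|\le q^k(\Delta\|g\|_\infty+\|\Psi\|_\infty),\qquad
|H^a_k(Z,x)-H^a_k(Z',x)|\le q^{k+1}\|Z-Z'\|.
\]
Conditional expectations and maxima preserve both bounds. Hence the right-hand side of
\eqref{bellman} defines a $q$-contraction of $\Bc$, and Banach's fixed point theorem
applies.
\end{proof}

\subsection{Iterative scheme}
The scheme of \cite{DH}, started at time $0$ with shift $x$, is
\begin{equation}\label{scheme}
\begin{gathered}
Y^0_k(x)=\E_k\Big[\sum_{\ell\ge k}r_\ell(x)\Big],\qquad Y^n=SY^{n-1},\\
(SZ)_k(x)=\esssup_{\tau\ge k}\,
\E_k\Big[\sum_{k\le\ell<\tau}r_\ell(x)+\Oc_\tau(Z,x)\Big],
\end{gathered}
\end{equation}
where $\tau$ runs over stopping times and $\Oc_\infty=0$. In the notation of
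\cite[(3.2)--(3.5)]{DH}, $Y^n_k(x)$ is $Y^n_k(0,x)$ and $\Oc_k(Y^{n-1},x)$ is
$r_k(x)+\Oc^n_k(0,x)$. The quantity called $Y_0(0,0)$ there is $\lim_nY^n_0(0)$. The
next proposition serves only to identify this limit.

\begin{proposition}\label{limit}
For every $n\ge0$ we have $Y^n\in\Bc$ and $\|Y^n-Y\|\le q^{n\Delta}\|Y^0-Y\|$.
\end{proposition}

\begin{proof}
Fix $k$ and $x$, set $Y_\infty(x)=0$, and let
\[
N_m=\sum_{k\le\ell<m}r_\ell(x)+Y_m(x)\quad(k\le m\le\infty),\qquad
\hat\tau=\inf\{m\ge k:\ Y_m(x)=\Oc_m(Y,x)\}.
\]
The process $N$ is bounded, tends to $N_\infty$, and has increments
$N_{m+1}-N_m=H^\circ_m(Y,x)-Y_m(x)$. By \eqref{bellman} it is a supermartingale, and a
martingale when stopped at $\hat\tau$. Optional sampling gives $\E_k[N_\tau]\le Y_k(x)$
for all $\tau\ge k$, with equality for $\hat\tau$. Also $\Oc_\tau(Y,x)\le Y_\tau(x)$,
with equality for $\hat\tau$, finite or not. Hence $SY=Y$.

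For $Z\in\Bc$ and $\tau\ge k$ we have
$|\Oc_\tau(Z,x)-\Oc_\tau(Y,x)|\le q^{k+\Delta}\|Z-Y\|$. Therefore
$\|SZ-Y\|=\|SZ-SY\|\le q^\Delta\|Z-Y\|$. As $Y^0\in\Bc$, the claim follows.
\end{proof}

\subsection{The optimal strategy}
Fix an ordering of $\U$. Define $\delta^*=(\tau^*_p,\zeta^*_p)_{p\ge0}$ recursively,
with $\sigma^*_p,\eta^*_p$ as in \eqref{sigma}, by
\begin{equation}\label{rule}
\tau^*_p=\inf\{k\ge\sigma^*_p:\ Y_k(\eta^*_p)=\Oc_k(Y,\eta^*_p)\}.
\end{equation}
On $\{\tau^*_p=k,\ \eta^*_p=x\}$, let $\zeta^*_p$ be the first $\beta$ attaining the
maximum in $\Oc_k(Y,x)$. On $\{\tau^*_p=\infty\}$, let it be the first element of $\U$.
By induction on $p$, the events $\{\sigma^*_p\le k,\ \eta^*_p=x\}$ and
$\{\tau^*_p=k,\ \eta^*_p=x,\ \zeta^*_p=\beta\}$ belong to $\Fc_k$. So $\delta^*\in\Ac$.

We can now prove \cite[Theorem 3.10]{DH}.

\begin{theorem}\label{main}
In the model of Section \ref{model}, every $\delta\in\Ac$ satisfies
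\[
\E_0[C(\delta)]\le\E_0[C(\delta^*)]=Y_0(0)=\lim_{n\to\infty}Y^n_0(0).
\]
In particular, $\delta^*$ is optimal and
$\sup_{\delta\in\Ac}J(\delta)=J(\delta^*)=\E[Y_0(0)]$, which is $Y_0(0)$ when $\Fc_0$
is trivial.
\end{theorem}

\begin{proof}
Fix $\delta\in\Ac$. Call a date $k\in\N$ \emph{free} if $\sigma_p\le k\le\tau_p$ for
some $p$. The shift at that date is $x_k=\eta_p$. The action is $a_k=\circ$ if
$k<\tau_p$, and $a_k=\zeta_p$ if $k=\tau_p$. By (a) and (b),
\[
B_k(x,a):=\{k\text{ is free},\ x_k=x,\ a_k=a\}\in\Fc_k .
\]
Set $M_0=Y_0(0)$ and
\begin{equation}\label{M}
M_{k+1}-M_k=\sum_{x,a}1_{B_k(x,a)}\big(H^a_k(Y,x)-Y_k(x)\big).
\end{equation}
These increments are bounded by a constant times $q^k$, so $M_k$ converges uniformly.

The date $0$ is free. If $k$ is free, the next free date $k'$ is $k+1$ when
$a_k=\circ$ and $k+\Delta$ otherwise. In both cases
$H^{a_k}_k(Y,x_k)=C_{k'}-C_k+Y_{k'}(x_{k'})$, where
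\[
C_k=\sum_{\ell<k}q^\ell g(X^\delta_\ell)
-\sum_{p:\,\tau_p<k}q^{\tau_p+\Delta}\Psi(\zeta_p).
\]
Thus \eqref{M} telescopes:
\begin{equation}\label{telescope}
M_k=C_k+Y_k(x_k)\quad\text{whenever $k$ is free.}
\end{equation}
There are infinitely many free dates and $|Y_k(x_k)|\le q^k\|Y\|$, so the limit of $M_k$
is $C(\delta)$.

By \eqref{bellman} and \eqref{M}, $\E_k[M_{k+1}-M_k]\le0$. Equality holds for
$\delta^*$, since by \eqref{rule} its action at each free date attains the maximum in
\eqref{bellman}. Applying $\E_0$ and summing over $k$ gives
$\E_0[C(\delta)]\le Y_0(0)$, with equality for $\delta^*$. Finally,
$Y^n_0(0)\to Y_0(0)$ by Proposition \ref{limit}.
\end{proof}

\begin{remark}\label{rem-rn}
The statement in \cite{DH} treats $Y_0(0,0)$ as a constant, as it is when $\Fc_0$ is
trivial. We have also corrected three formulas.
\begin{itemize}
\item[(i)] The $p$-th impulse is discounted by $q^{\tau_p+\Delta}$, as in the scheme and
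in Proposition 3.5 of \cite{DH}. Formula (3.1) there has $q^{p+\Delta}$.
\item[(ii)] The infimum defining $\tau^*_0$ starts at $0$. Both $0$ and $\Delta$ appear
in \cite{DH}.
\item[(iii)] The obstacle in \eqref{rule} includes the current reward $r_k$, which the
contact condition in \cite{DH} omits.
\end{itemize}
All three corrections are needed. Take $g\equiv1$, $\Psi\equiv-1$ and $\Delta=2$. Then
$Y_0(0)=\frac1{1-q}+\frac{q^2}{1-q^2}$, while the printed payoff equals
$\frac{1+q^2}{1-q}$. An optimal strategy must have $\tau_p=2p$, so $\tau_0=0$. The
condition $Y_k=\Oc_k-r_k$ never holds, because $Y_k\ge\Oc_k$ and $r_k>0$.
\end{remark}

\subsection{Bounded $\varepsilon$-optimal strategies}
Let $\delta^n$ be obtained from $\delta^*$ by replacing $\tau^*_p$ with $\infty$ for
$p\ge n$. It is admissible and makes at most $n$ impulses.

\begin{proposition}\label{eps}
For every $n\ge0$,
\[
|C(\delta^*)-C(\delta^n)|\le
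\Big(\frac{2\|g\|_\infty}{1-q}+\frac{\|\Psi\|_\infty}{1-q^\Delta}\Big)q^{(n+1)\Delta}.
\]
Hence $J(\delta^n)\ge\sup_{\Ac}J-\varepsilon$ once the right-hand side is at most
$\varepsilon$.
\end{proposition}

\begin{proof}
Since $\tau^*_p\ge p\Delta$, the two controlled processes agree before the date
$(n+1)\Delta$. The term of \eqref{payoff} for each deleted impulse $p\ge n$ has modulus
at most $q^{(p+1)\Delta}\|\Psi\|_\infty$. Summing the two geometric series gives the
bound.
\end{proof}

\section{The risk-sensitive impulse control problem}\label{sensitive}

Fix $\rho\ne0$. The controller now maximizes
\[
\Gamma(\delta)=\rho^{-1}\log\E\big[e^{\rho C(\delta)}\big],
\]
or equivalently $\E[u(C(\delta))]$, where $u(y)=e^{\rho y}/\rho$ is increasing. The case
worked out in \cite{DH} is $\rho=1$. For bounded $G$, put
$\Ec_k[G]=\rho^{-1}\log\E_k[e^{\rho G}]$. The map $\Ec_k$ is monotone, vanishes at $0$
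and commutes with adding constants. So it does not increase $L^\infty$ norms or
distances. For bounded $\Fc_k$-measurable $F$ we also have
\begin{equation}\label{ce}
\E_k[u(F+G)]=u(F+\Ec_k[G]).
\end{equation}

\subsection{The one-step equation and the iterative scheme}
In this section we replace $\E_k$ by $\Ec_k$ in \eqref{obstacle}, \eqref{bellman} and
\eqref{scheme}, and write $W,W^n$ in place of $Y,Y^n$. For $\rho=1$, taking exponentials
in \eqref{scheme} shows that $V^n_k(x):=\exp W^n_k(x)$ is the scheme $V^n_k(0,x)$ of
\cite[Section 4.1]{DH}.

\begin{proposition}\label{fixed-rs}
The modified equation \eqref{bellman} has a unique solution $W\in\Bc$. Moreover,
$W^n\in\Bc$ and $\|W^n-W\|\le q^{n\Delta}\|W^0-W\|$ for every $n\ge0$.
\end{proposition}

\begin{proof}
The norm estimates in Propositions \ref{fixed} and \ref{limit} use only that $\E_k$
does not increase $L^\infty$ norms or distances, so they hold for $\Ec_k$. It remains to
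check that $SW=W$. Define $N$ and $\hat\tau$ as before, from $W$. By \eqref{ce},
\[
\E_m[u(N_{m+1})]=u\big(N_m-W_m(x)+\Ec_m[H^\circ_m(W,x)]\big)\le u(N_m),
\]
with equality on $\{m<\hat\tau\}$. Optional sampling for the bounded supermartingale
$u(N)$ gives $\Ec_k[N_\tau]\le W_k(x)$, with equality for $\hat\tau$. Since
$\Oc_\tau(W,x)\le W_\tau(x)$, again with equality for $\hat\tau$, we get $SW=W$.
\end{proof}

\subsection{The optimal strategy}
The case $\rho=1$ of the next result gives \cite[Theorem 4.3]{DH}.

\begin{theorem}\label{main-rs}
In the model of Section \ref{model}, let $\rho\neq0$ and let $\delta^*$ be defined by
\eqref{rule} with $W$ and $\Ec_k$ in place of $Y$ and $\E_k$. Then every $\delta\in\Ac$
satisfies
\[
\Ec_0[C(\delta)]\le\Ec_0[C(\delta^*)]=W_0(0)=\lim_{n\to\infty}W^n_0(0).
\]
In particular, $\delta^*$ maximizes $\Gamma$ over $\Ac$, and for $\rho=1$
\[
\sup_{\delta\in\Ac}\E\big[e^{C(\delta)}\big]=\E\big[e^{C(\delta^*)}\big]
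=\E\Big[\lim_{n\to\infty}V^n_0(0)\Big].
\]
\end{theorem}

\begin{proof}
Define $M$ as in \eqref{M}, from $W$. The identity \eqref{telescope} and the uniform
convergence $M_k\to C(\delta)$ were proved pathwise, so they still hold. On
$B=B_k(x,a)$ we thus have $M_k=C_k+W_k(x)$ and $M_{k+1}=C_k+H^a_k(W,x)$. Since $C_k$ is
bounded and $\Fc_k$-measurable, \eqref{ce} gives
\[
\E_k[1_Bu(M_{k+1})]=1_B\,u\big(C_k+\Ec_k[H^a_k(W,x)]\big)\le1_B\,u(M_k),
\]
with equality for $\delta^*$. When $k$ is not free, $M_{k+1}=M_k$. Hence
$\E_k[u(M_{k+1})-u(M_k)]\le0$, with equality for $\delta^*$. Applying $\E_0$ and summing
over $k$ gives $\E_0[u(C(\delta))]\le u(W_0(0))=\E_0[u(C(\delta^*))]$. All the claims
follow from this and Proposition \ref{fixed-rs}.
\end{proof}

The bound in Proposition \ref{eps} is pathwise. The same truncation therefore gives
bounded $\varepsilon$-optimal strategies for $\Gamma$.

\begin{remark}\label{rem-rs}
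We read the exponents in the definitions of $J$ and $V^0_k(0,x)$ in
\cite[Section 4]{DH}, whose indices are misprinted, as $\rho C(\delta)$ and
$\sum_{\ell\ge k}r_\ell(x)$. Corrections (ii) and (iii) of Remark \ref{rem-rn} apply
again. In choosing $\zeta^*_p$ we keep the rewards earned during the delay inside the
conditional expectation, as the obstacle $\Theta$ of \cite{DH} does. The rule printed in
\cite[Theorem 4.3]{DH} drops them, but for $\Delta\ge2$ they need not be known when the
order is placed, so they cannot in general be factored out.
\end{remark}

\begin{remark}
The strategies in \cite{DH} are written with processes $Y(\nu,\xi)$ and $V(\nu,\xi)$,
where $\nu$ is a stopping time and $\xi$ an $\Fc_\nu$-measurable shift. These agree with
ours from time $\nu$ on. Indeed, let $B=\{\nu\le k,\ \xi=x\}\in\Fc_k$. Multiplication by
$1_B$ commutes with $\E_m$ for $m\ge k$, with maxima and with essential suprema. By
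induction on $n$, $Y^n_m(\nu,\xi+y)=Y^n_m(x+y)$ on $B$ for all $m\ge k$ and $y\in\D$,
and likewise for $V^n$. So, with the corrections above, our optimal strategies are those
of \cite{DH}. None of our proofs uses this fact.
\end{remark}

\section*{Conclusion}

With a fixed positive delay, finitely many impulse sizes and bounded discounted payoffs,
the discrete time problem reduces to the single equation \eqref{bellman}. The equation is
a contraction because both waiting and ordering take time. Its maximizers form an optimal
strategy, for linear and for exponential utility, and the iterated Snell envelopes
converge to its solution with an error of order at most $e^{-n\theta\Delta}$. The
argument relies on waiting having a minimal duration, so it does not apply as it stands
to the continuous-time models of \cite{DHHZ,HH}.

\begin{thebibliography}{DHHZ22}

\bibitem[BSZ15]{BSZ} C.~Bender, J.~Schoenmakers and J.~Zhang, \emph{Dual representations
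for general multiple stopping problems}, Math. Finance \textbf{25} (2015);
arXiv:1112.2638.

\bibitem[Ben08]{Ben} A.~Bensoussan, \emph{Impulse control in discrete time}, Georgian
Math. J. \textbf{15} (2008).

\bibitem[BL84]{BL} A.~Bensoussan and J.-L.~Lions, \emph{Impulse control and
quasi-variational inequalities}, Gauthier-Villars, 1984.

\bibitem[Bla65]{Bla} D.~Blackwell, \emph{Discounted dynamic programming}, Ann. Math.
Statist. \textbf{36} (1965), 226--235.

\bibitem[BP09]{BP} B.~Bruder and H.~Pham, \emph{Impulse control problem on finite horizon
with execution delay}, Stochastic Process. Appl. \textbf{119} (2009);
arXiv:math/0703769.

\bibitem[Den67]{Den} E.~V.~Denardo, \emph{Contraction mappings in the theory underlying
dynamic programming}, SIAM Rev. \textbf{9} (1967), 165--177.

\bibitem[DH25]{DH} B.~Djehiche and S.~Hamad\`ene, \emph{Discrete time stochastic impulse
control with delay}, arXiv:2501.10444 (2025).

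\bibitem[DHH10]{DHH} B.~Djehiche, S.~Hamad\`ene and I.~Hdhiri, \emph{Stochastic impulse
control of non-Markovian processes}, Appl. Math. Optim. \textbf{61} (2010), 1--26.

\bibitem[DHHZ22]{DHHZ} B.~Djehiche, S.~Hamad\`ene, I.~Hdhiri and H.~Zaatra,
\emph{Infinite horizon stochastic impulse control with delay and random coefficients},
Math. Oper. Res. \textbf{47} (2022); arXiv:1904.11924.

\bibitem[HH26]{HH} S.~Hamad\`ene and I.~Hdhiri, \emph{Optimal stochastic impulse control
problem with delay with actions decided at the execution time}, arXiv:2601.15803 (2026).

\bibitem[HM72]{HM} R.~A.~Howard and J.~E.~Matheson, \emph{Risk-sensitive Markov decision
processes}, Management Sci. \textbf{18} (1972), 356--369.

\bibitem[Jew63]{Jew} W.~S.~Jewell, \emph{Markov-renewal programming. I}, Oper. Res.
\textbf{11} (1963), 938--948.

\bibitem[MMP22]{MMP} R.~Martyr, J.~Moriarty and M.~Perninge, \emph{Discrete-time
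risk-aware optimal switching with non-adapted costs}, Adv. in Appl. Probab. \textbf{54}
(2022); arXiv:1910.04047.

\bibitem[Sha53]{Sha} L.~S.~Shapley, \emph{Stochastic games}, Proc. Nat. Acad. Sci.
U.S.A. \textbf{39} (1953), 1095--1100.

\bibitem[Sne52]{Sne} J.~L.~Snell, \emph{Applications of martingale system theorems},
Trans. Amer. Math. Soc. \textbf{73} (1952), 293--312.

\bibitem[Sud72]{Sud} W.~D.~Sudderth, \emph{On the Dubins and Savage characterization of
optimal strategies}, Ann. Math. Statist. \textbf{43} (1972), 498--507.

\end{thebibliography}

\end{document}
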